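# Limits on Facet Conditions for Rotated Knapsack Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli showed that a facet of a knapsack polytope can be rotated into a facet of the fixed-charge polytope whenever a certain graph is connected, and they asked for an exact facet condition. We show how complicated such a condition must be. If the graph has $k$ components, the facet property is decided by the signs of polynomials of degree at most $k-1$ in the capacities, and in the worst case no smaller degree suffices. With $m+2$ components, the capacities for which the rotation fails to give a facet can encode any system of integer polynomial equations and strict inequalities on $(0,1)^m$, while all flow covers and knapsack polytopes stay fixed. With four components, but not with three, the first integer failure can be doubly exponentially large. Deciding whether an integer failure exists is equivalent to Hilbert's tenth problem over the rationals.

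**Keywords:** polyhedral combinatorics; mixed-integer linear programming; universality

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of *arcs*. For a vector $w$ and a set $S$, write $w(S)=\sum_{j\in S}w_j$. The *fixed-charge* polytope $P$ is the convex hull of the points $(x,y)\in\mathbb R^n_+\times\{0,1\}^n$ with

$$x(N)\le d,\qquad x_j\le u_jy_j\quad(j\in N). \tag{1}$$

We call a positive vector $(u,d)$ an *instance*. Our main interest is in integer instances, but we also allow real ones. The *excess* of $S\subseteq N$ is $\operatorname{ex}(S)=u(S)-d$. A set with positive excess is a *flow cover*.

Known valid inequalities for $P$ include the flow cover inequalities [13], their lifted versions [7], and the *rotated knapsack inequalities* (RKIs) of Letchford and Souli [8]. An RKI is derived from an inequality for a knapsack polytope, which we call its *seed*. Throughout, the seed is assumed to define a facet of that polytope. Letchford and Souli attach a graph $G$ to the seed, and show that the RKI defines a facet of $P$ if $G$ is connected. They leave open the problem of finding a condition that is also necessary.

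Their condition uses very little information about the instance. Call two instances *similar* if the excess of each set has the same sign (positive, zero or negative) in both, and call an equivalence class of this relation a *class*. Similar instances have the same flow covers, knapsack polytopes, seeds and graphs. For a given class and seed, we say that an instance is *exceptional* if its RKI does not define a facet. The result of [8] is that there are no exceptional instances when $G$ is connected.

The aim of this paper is to determine how far that result can be extended. Let $k$ be the number of components of $G$. We prove the following.

- Exceptional instances can be recognised from the signs of polynomials in $(u,d)$ of degree at most $k-1$. For every $k\ge2$, there is a class and a seed for which no smaller degree suffices, even on integer instances. Linear conditions are therefore always enough only when $k\le2$.
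- With $k=m+2$, the exceptional instances of a class can encode any non-empty subset of $(0,1)^m$ defined by integer polynomial equations and strict inequalities.
- If $k\le3$ and a class has an exceptional integer instance, then it has one whose bit size is polynomial in $n$. With $k=4$, the smallest one can have $d>2^{2^{cn}}$, where $c>0$ is a constant.
- Deciding whether a given class and seed have an exceptional integer instance is equivalent to deciding whether an integer polynomial has a rational zero.

Section 2 recalls earlier work. Section 3 presents a general construction that encodes equations in an RKI. Section 4 derives the four results from it, and Section 5 makes some closing remarks.

## 2 Literature Review

We discuss in turn the knapsack polytope, the fixed-charge polytope and universality theorems.

### 2.1 Knapsack polytope

The classical facet conditions of Balas [1] and Wolsey [17] compare sums of weights with the right-hand side, so they are linear in the data. Every knapsack polytope on $n$ items can be defined by integers with $O(n\log n)$ bits [11]. For a single given instance, recognising facets is $D^p$-complete [4]. Our question is different: we ask how the facet property varies with the data when the knapsack polytope is fixed.

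### 2.2 Fixed-charge polytope

Padberg *et al.* [13] introduced flow cover inequalities, with facet conditions that are again linear. They also observed that a knapsack inequality can be turned into an inequality for $P$. A related lifting of a continuous variable was studied by Marchand and Wolsey [9].

We now recall the procedure of [8], without complementing the variables. For a flow cover $F$, let

$$K=\operatorname{conv}\Big\{y\in\{0,1\}^F:\ \sum_{j\in F}u_jy_j\ge d\Big\}.$$

A *seed* is an inequality $\sum_{j\in F}\alpha_jy_j\ge\beta$ that defines a facet of $K$, where $\alpha\in\mathbb Z^F_+$, $\beta\in\mathbb Z$ and $0<\beta<\alpha(F)$. We take $K$ to be full-dimensional, so that the seed is tight at $|F|$ affinely independent vertices. The RKI is

$$x(F)\le d+\delta\Big(\sum_{j\in F}\alpha_jy_j-\beta\Big),\qquad 
\delta=\min_{S\subseteq F:\ \alpha(S)<\beta}\ \frac{d-u(S)}{\beta-\alpha(S)}. \tag{2}$$

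Let $\mathcal B$ be the family of sets attaining the minimum in (2), and let

$$\mathcal A=\{S\subseteq F:\ \alpha(S)=\beta,\ \operatorname{ex}(S)\ge0\}.$$

The graph $G$ has vertex set $F$. Two arcs are adjacent if they lie together in a member of $\mathcal A$ with positive excess. Proposition 1 of [8] states that (2) defines a facet of $P$ if $G$ is connected. As noted there, this resembles Chvátal's condition for stable set polytopes [5].

### 2.3 Universality

Mnëv [10] proved that realisation spaces of point configurations and polytopes can be as complicated as semialgebraic sets; see also [14]. The underlying idea, which goes back to von Staudt, is to simulate arithmetic by incidences. Goodman *et al.* [6] showed that point configurations can need doubly exponential integer coordinates. Sturmfels [16] related rational realisability to *Hilbert's tenth problem over* $\mathbb Q$, the problem of deciding whether an integer polynomial has a rational zero. A recent preprint [12] announces that this problem is undecidable.

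We borrow the idea of simulating arithmetic. The constructions in those papers do not apply here, because $P$ has only $n+1$ parameters and its vertices cannot be placed freely.

## 3 Encoding Equations in an RKI

Subsection 3.1 translates the facet property into linear algebra, Subsection 3.2 describes the construction, and Subsection 3.3 proves that it works.

### 3.1 Preliminaries

Let $F_1,\dots,F_k$ be the components of $G$. A set function is *affine* if it has the form $h(S)=w(S)-w_0$. Call $p\in\mathbb R^k$ *admissible* if some affine function $h$ on the subsets of $F$ satisfies

$$h(S)=p_i\operatorname{ex}(S)\qquad(S\in\mathcal A,\ \operatorname{ex}(S)>0,\ S\subseteq F_i), \tag{3}$$

$$h(S)=0\qquad(S\in\mathcal A,\ \operatorname{ex}(S)=0), \tag{4}$$

$$h(S)=0\qquad(S\in\mathcal B). \tag{5}$$

Constant vectors are admissible: take multiples of $h(S)=\operatorname{ex}(S)-\delta(\alpha(S)-\beta)$. The next lemma is the usual indirect method for facet proofs.

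**Lemma 1** *An instance is exceptional if and only if some non-constant vector is admissible.*

**Proof.** Call a feasible point a *root* if it satisfies (2) at equality, and let $S=\{j\in F:y_j=1\}$. There are two kinds of roots: those with $S\in\mathcal A$ and $x(F)=d$, and those with $S\in\mathcal B$ and $x_j=u_j$ for all $j\in S$.

Suppose that all roots satisfy $\mu^Tx=\pi_0+\pi^Ty$. For $S\in\mathcal B$ we have $u(S)<d$. An arc $j\notin F$ can then be closed, open with no flow, or open with a small flow, so $\mu_j=\pi_j=0$. For $S\in\mathcal A$ with positive excess, there is a root with $x_j=u_jd/u(S)$ on $S$. At this root, flow can be shifted between any two arcs of $S$. Hence $\mu$ takes a single value $p_i$ on each $F_i$.

For $\mu$ and $\pi$ of this form, put $h(S)=\sum_{j\in S}(\mu_ju_j-\pi_j)-\pi_0$. The equation holds at all roots exactly when (3)–(5) hold. The incidence vectors of $\mathcal A\cup\mathcal B$ affinely span $\mathbb R^F$, so $p$ determines $h$. The space of equations is therefore isomorphic to the space of admissible vectors. Since $P$ is full-dimensional, (2) defines a facet exactly when this space has dimension one. $\square$

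### 3.2 General construction

A *scheme* consists of variables $g_1,\dots,g_q$, a colouring $\kappa$ of $\{1,\dots,q\}$ that uses each of the colours $1,\dots,k$, and a list of *relations*

$$g_{r_0}-g_{r_1}+g_{r_2}-g_{r_3}=0. \tag{6}$$

Here $r_0,\dots,r_3$ are distinct members of $\{0,\dots,q\}$, and we set $g_0=0$ and $\kappa(0)=1$. In particular, relations $g_a+g_b=g_c$ are allowed. Each relation is declared to be either *visible* or *hidden*. The *size* $s$ of the scheme is the number of variables plus the number of relations.

A *solution* is a positive vector $g$ that satisfies all the relations. It is *flexible* if, for some non-constant $p\in\mathbb R^k$, the numbers $p_{\kappa(r)}g_r$ satisfy all the visible relations.

**Proposition 1** *Given a scheme of size $s$ with $k$ colours that has a solution, one can compute a class with $O(s)$ arcs, a seed whose graph has $k$ components, triples of arcs $S_1,\dots,S_q$, and a linear map $I$ with integer coefficients, such that the following hold.*

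*(a) For every solution $g$, the vector $I(g)$ is an instance of the class, and it has $\operatorname{ex}(S_r)=g_r$ for all $r$.*

*(b) For every instance of the class, the numbers $\operatorname{ex}(S_r)$ form a solution. If the instance is exceptional, this solution is flexible.*

*(c) If $g$ is flexible, then $I(g)$ is exceptional.*

*Moreover, $u_j<d$ for all $j$ throughout the class, and $F=N$ if there are no hidden relations.*

The construction has three kinds of arcs. *Core* arcs encode the relations. *Units* and *selectors* make the seed facet-defining and give $G$ the right components.

**Core arcs.** Take a *hub* $H_i$ for each colour $i$, and two arcs $r',r''$ for each $r=0,\dots,q$. Call these arcs *basic*, and put

$$S_r=\{H_{\kappa(r)},r',r''\}.$$

For each relation (6), take twelve more arcs $z_l$, with $l$ read modulo 12. If $l\equiv i\pmod 4$, let $t_l$ be the first, second or third member of $S_{r_i}$, according as $l\equiv0$, $1$ or $2\pmod3$. Put

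$$T_l=\{z_{l-1},z_l,t_l\}.$$

We refer to $S_0,\dots,S_q$ and all the sets $T_l$ as the *listed triples*. For every affine $h$, the terms in $z_l$ cancel in the alternating sum, and we get

$$\sum_{l=0}^{11}(-1)^lh(T_l)=h(S_{r_0})-h(S_{r_1})+h(S_{r_2})-h(S_{r_3}). \tag{7}$$

Call the hubs, the arcs $r'$, and the arc $z_0$ of each relation *free*.

**Lemma 2** *(i) Suppose that real numbers $g_0=0,g_1,\dots,g_q$ satisfy the relations. Any values on the free arcs extend uniquely to a vector $e$ on the core arcs with $e(S_r)=g_r$ for all $r$ and $e(T_l)=0$ for all $T_l$. The extension is linear in $g$ and the free values, with integer coefficients.*

*(ii) The core arcs can be given distinct integers $f_j$, of absolute value $O(s^3)$, such that three distinct core arcs have sum zero exactly when they form a listed triple.*

**Proof.** (i) The triple $S_r$ determines the value on $r''$. The triples $T_1,\dots,T_{11}$ determine the values on $z_1,\dots,z_{11}$. Then $e(T_0)=0$ follows from (6) and (7).

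(ii) Apply (i) with $g=0$, using independent indeterminates on the free arcs: $Y_i$ on $H_i$, $X_r$ on $r'$, and a separate $Z$ on each $z_0$. Each core arc $j$ receives a linear form $f(j)$. We have $f(r'')=-X_r-Y_{\kappa(r)}$, so a basic arc involves at most one $X_r$. The coefficient of $Z$ in $f(z_l)$ is $(-1)^l$. For $1\le\nu\le6$,

$$f(z_l)-(-1)^\nu f(z_{l+\nu})=\sum_{i=1}^{\nu}(-1)^if(t_{l+i}). \tag{8}$$

For $\nu\ge2$, consider the middle two terms on the right if $\nu$ is even, and the middle three if $\nu$ is odd. Each has an index whose residue modulo 4 occurs only once in the sum, and at most one of them is a hub. Hence (8) involves at least one $X_r$ when $\nu\in\{2,4,6\}$, and at least two when $\nu\in\{3,5\}$.

The case of even $\nu$, together with the coefficients of the $Z$'s, shows that all the forms are distinct.

Now suppose that three of the forms sum to zero. If the three arcs are basic, they cannot all be hubs. So they include some pair $r',r''$, and they form $S_r$. Otherwise, since every $Z$ cancels, they consist of a basic arc and two arcs $z_l,z_{l+\nu}$ of one relation, with $\nu\in\{1,3,5\}$. By (8), we must have $\nu=1$, and the triple is $T_{l+1}$.

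It remains to keep $O(s^3)$ non-zero linear forms from vanishing. Fix the indeterminates one at a time. Each form excludes at most one value of its last indeterminate, so integers of order $s^3$ suffice. $\square$

Put $\Lambda=5\max_j|f_j|$ and $\beta=6\Lambda$. Give each core arc the *weight* $\alpha_j=2\Lambda+2f_j$. These weights are distinct even integers, strictly between $\beta/4$ and $\beta/2-1$. A set of core arcs therefore has weight $\beta$ exactly when it is a listed triple.

The set $F$ will contain every arc except the arcs $z_l$ of the hidden relations. Let $C$ be the set of core arcs in $F$. For $j\in C$, let $j^-$ be the next lighter arc of $C$, and put $\Delta_j=\alpha_j-\alpha_{j^-}$. For the lightest arc, $j^-$ is absent. Any quantity indexed by an absent arc is read as zero.

**Units.** Choose $L$ with $2^L<\min_{j\in C}\alpha_j\le2^{L+1}$. Add $L+2$ units, of weights $1,1,2,4,\dots,2^L$. Every $\Delta_j$ is at most $2^{L+1}$, so it is the weight of some set of units. For $0\le l\le L$, exactly two sets of units have weight $2^l$. When $l\ge1$, these are the single unit of that weight and the set of all lighter units.

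**Selectors.** Let $W$ be the space of vectors $(w,\theta,w_0)\in\mathbb R^C\times\mathbb R\times\mathbb R$ such that $w(T)=w_0$ for every listed triple $T\subseteq C$. Consider the linear functions

$$\lambda_j(w,\theta,w_0)=w_j-w_{j^-}-\theta\Delta_j\qquad(j\in C).$$

Choose $J\subseteq C$ so that the restrictions to $W$ of the $\lambda_j$ with $j\in J$ form a basis for the span of all the restrictions. This choice has two consequences.

- **(J1)** If a vector of $W$ has $\lambda_j=0$ for all $j\in J$, then the same holds for all $j\in C$. Hence $w=\theta\alpha$ and $w_0=\theta\beta$.
- **(J2)** The functions $\lambda_j$ with $j\in J$ can be given arbitrary values on $W$.

Now add the selectors in the table below. The weight of a selector is $\beta$ minus its *target*. Every target is less than $\beta/2$. The last two columns are used to define the capacities.

| Selector | One for each | Target | $\gamma$ | $e$ |
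|---|---|---|---|---|
| unit selector | $l=0,\dots,L$ | $2^l$ | $\beta-2^l$ | $0$ |
| link | $j=H_1$, and $j\in C\setminus(S_1\cup\dots\cup S_q)$ | $\alpha_j+1$ | $2$ | $0$ |
| pin | $j\in J$ | $\alpha_j$ | $\Delta_j$ | $-e_{j^-}$ |

The total number of arcs is $O(s)$.

**Capacities.** Let $g$ be a solution. On the core arcs, put $\gamma_j=0$ and take $e$ from Lemma 2(i), with all free values zero. On the units, put $\gamma_j=-\alpha_j$ and $e_j=0$.

Let $\eta$ be a fixed integer multiple of $g_1+\dots+g_q$, large enough that $\sum_j|e_j|<\eta$ for every solution. Let $M=\eta\,(1+\sum_j|\gamma_j|)$. The instance $I(g)$ is

$$u_j=M\alpha_j+\eta\gamma_j+e_j\quad(j\in N),\qquad d=M\beta.$$

It is linear in $g$ with integer coefficients, and $0<u_j<d$ for all $j$. The seed will be $\sum_{j\in F}\alpha_jy_j\ge\beta$.

### 3.3 Proof of Proposition 1

**Signs.** In $I(g)$, the excess of $S$ has the sign of the first non-zero number among $\alpha(S)-\beta$, $\gamma(S)$ and $e(S)$. It is zero if all three vanish.

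Consider a set $S\subseteq N$ of weight $\beta$. It contains at most one selector. If it contains one, then its other members are units and at most one core arc, which we call $i$. There are four cases.

1. *No selector.* If $S$ contains a unit, then $\gamma(S)<0$. Otherwise $S$ is a listed triple. The triple $S_r$ has excess $g_r$, and each $T_l$ has excess zero.
2. *The unit selector for $l$.* Here $\gamma(S)\ge\beta-2^{l+1}>0$. If $S\subseteq F$, the rest of $S$ is one of the two sets of units of weight $2^l$. Both give the same excess.
3. *The link for $j$.* Here $\gamma(S)=\alpha_i-\alpha_j+1$. Since core weights are distinct and even, this is negative unless $i=j$. In that case $S$ is completed by one of the two units of weight 1. Both give the same positive excess.
4. *The pin for $j$.* Here $\gamma(S)=\alpha_i-\alpha_{j^-}$. This vanishes only if $i=j^-$. Such sets exist, and they have $e(S)=0$, so their excess is zero. The only subset of $F$ in this case with positive excess consists of the pin and $j$.

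None of the signs depends on $g$. All the instances $I(g)$ therefore lie in one class, which proves (a). The four cases also describe $\mathcal A$ completely.

**The seed.** Since $\alpha(F)>\beta$, the set $F$ is a flow cover. Sets of weight below $\beta$ have negative excess, so the proposed seed is valid for $K$.

Suppose that $w(S)=w_0$ for all $S\in\mathcal A$. By Case 2 and induction on $l$, we have $w=\theta\alpha$ on the units, for some $\theta$. By Case 1, the restriction of $w$ to $C$, together with $\theta$ and $w_0$, lies in $W$. By Case 4, $\lambda_j=0$ for all $j\in J$. Now (J1) gives $w=\theta\alpha$ on $C$ and $w_0=\theta\beta$. Each selector lies in a member of $\mathcal A$, so $w=\theta\alpha$ on all of $F$.

Thus $\mathcal A$ spans a hyperplane. The all-ones vector lies in $K$ and off this hyperplane. So $K$ is full-dimensional and the seed defines a facet.

**The graph.** The triples $S_r$ with $r\ge1$ and colour $i$ are joined through the hub $H_i$. The units and unit selectors are connected, by Case 2. The links join them to $H_1$ and to every arc of $C$ outside $S_1,\dots,S_q$. The pin for $j$ is adjacent only to $j$. There are no other edges. Hence $G$ has exactly $k$ components, which we number so that $H_i\in F_i$.

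**Part (b).** In every instance of the class, $S_0$ and the triples $T_l$ have excess zero, while $S_1,\dots,S_q$ have positive excess. Applying (7) to the function $\operatorname{ex}$ shows that the excesses form a solution.

If the instance is exceptional, Lemma 1 gives a non-constant $p$ and an affine $h$ satisfying (3) and (4). The triples of the visible relations belong to $\mathcal A$. Applying (7) to $h$ shows that the solution is flexible.

**Part (c).** We first find $\mathcal B$ for the instance $I(g)$. The ratio in (2) equals

$$M-\frac{\eta\gamma(S)+e(S)}{\beta-\alpha(S)}.$$

Let $\sigma$ be the unit selector with target 1. For $S=\{\sigma\}$, the fraction equals $\eta(\beta-1)$. Any other set of weight below $\beta$ omits $\sigma$ and contains at most one selector. It has $\gamma(S)\le\beta-2$, so its fraction is strictly smaller. Hence $\mathcal B=\{\{\sigma\}\}$.

Let $p$ be a non-constant vector showing that $g$ is flexible. We build a function $h(S)=w(S)-w_0$ that satisfies (3)–(5).

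Apply Lemma 2(i) to the numbers $p_{\kappa(r)}g_r$, using only the visible relations. This gives a vector $w$ on $C$. With $\theta=w_0=0$, conditions (3) and (4) then hold for the listed triples in $C$. They continue to hold if we add any vector of $W$. By (J2), we can choose this vector so that, for each $j\in J$, the value $\lambda_j$ equals the right-hand side of (3) for the set consisting of $j$ and its pin.

Put $w=\theta\alpha$ on the units. Each unit selector or link lies in two members of $\mathcal A$. These have the same excess and the same value of $w$, so we can choose $w$ on the selector to satisfy (3) for both.

Give the pin for $j$ the value $w_0-w_{j^-}-\theta\Delta_j$. Then (4) holds for the members of $\mathcal A$ with zero excess that contain this pin. On the set consisting of the pin and $j$, the function $h$ equals $\lambda_j$, as (3) requires.

Finally, add to $h$ the multiple of $\alpha(S)-\beta$ that makes $h(\{\sigma\})=0$. This gives (5) and does not affect (3) or (4). So $p$ is admissible, and $I(g)$ is exceptional by Lemma 1. $\square$

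**Example 1:** Take the visible relations $g_1+g_2=g_3$ and $g_4+g_5=g_6$, with colours $1,2,3,1,2,3$. A solution is flexible exactly when $g_1g_5=g_2g_4$. The integer instances $I(1,1,2,1,2,3)$ and $I(1,1,2,1,1,2)$ have the same flow covers, knapsack polytopes, seed and graph. The RKI defines a facet in the first instance, but not in the second. $\square$

## 4 Lower Bounds

We now apply the construction to the degree of facet tests, to universality, and to some special cases.

### 4.1 The degree of a facet test

Fix a class and a seed. A *facet test of degree $t$* is a finite list of real polynomials in $(u,d)$, each of degree at most $t$, whose signs determine whether an integer instance of the class is exceptional. The list may have any length, and it may depend on the class and the seed in any way.

**Theorem 1** *If $G$ has $k$ components, there is a facet test of degree $k-1$. For every $k\ge2$, there is a class with $O(k)$ arcs and a seed with $F=N$, such that $G$ has $k$ components and there is no facet test of smaller degree.*

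**Proof.** For $k=1$, no instance is exceptional. Let $k\ge2$. The family $\mathcal B$ is determined by the signs of the linear forms that compare the ratios in (2). For a fixed $\mathcal B$, the unknowns $(w,w_0)$ have constant coefficients in (3)–(5). Eliminating them leaves a system $A(u,d)\,p=0$, whose entries are linear forms with integer coefficients.

By Lemma 1, an instance is exceptional exactly when this system has a non-zero solution with $p_k=0$. That happens exactly when all minors of order $k-1$ in the first $k-1$ columns vanish. The comparison forms, together with these minors for all possible $\mathcal B$, give the test. Note that this test is computable and also applies to real instances.

For the lower bound with $k=2$, take the visible relation $g_1+g_2=g_3+g_4$, with colours $1,2,1,2$. A solution is flexible exactly when $g_1=g_3$. So the class contains integer instances of both kinds, and no test of degree zero exists.

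For $k\ge3$, take variables $a_i,b_i,c_i$ and visible relations $a_i+b_i=c_i$, for $i=1,\dots,k-1$. Colour them as follows.

- Every $a_i$ has colour $k$.
- For $i\le k-2$, the variable $c_i$ has colour $i$ and $b_i$ has colour $i+1$.
- The variable $c_{k-1}$ has colour 1 and $b_{k-1}$ has colour $k-1$.

Solutions correspond to vectors $(b,c)$ with $0<b_i<c_i$ for all $i$. In testing flexibility, we may subtract a constant from $p$ and assume that $p_k=0$. The conditions become

$$p_{i+1}b_i=p_ic_i\quad(i\le k-2),\qquad p_{k-1}b_{k-1}=p_1c_{k-1}.$$

By Proposition 1, the instance $I(g)$ is exceptional exactly when

$$D:=b_{k-1}\prod_{i\le k-2}c_i-c_{k-1}\prod_{i\le k-2}b_i=0.$$

The polynomial $D$ has degree $k-1$. It is irreducible, since it is linear in $c_{k-1}$ with coprime coefficients.

Suppose that there is a test of smaller degree. Substituting $I(g)$ turns its members into polynomials in $(b,c)$ of degree less than $k-1$. Discard those that are identically zero, and let $Q$ be the product of the top-degree homogeneous parts of the others. Then $D$ does not divide $Q$. Solving $D=0$ for $c_{k-1}$ and substituting in $Q$ therefore gives a non-zero rational function of the other variables.

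Choose positive rational values of those variables at which this function is non-zero, with $b_i<c_i$ for $i\le k-2$. The resulting $c_{k-1}$ exceeds $b_{k-1}$. We now have a rational solution with $D=0$ and $Q\ne0$. A small change in $c_{k-1}$ gives a second rational solution with $D\ne0$, at which all the top-degree parts keep their signs.

Multiply both solutions by a large integer that clears their denominators. The test polynomials then have the same signs on the two resulting integer instances. Only one of these is exceptional, which is a contradiction. $\square$

### 4.2 Universality

A *program* in the variables $\tau_1,\dots,\tau_m$ is a sequence of polynomials together with a list of conditions. The sequence starts with $1,\tau_1,\dots,\tau_m$. Every member after the first is either the sum of two earlier members or some $\tau_i$ times an earlier member. Each condition requires one member to be equal to, or less than, another. The *length* of the program is the number of members plus the number of conditions.

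Any finite system of integer polynomial equations and strict inequalities can be written as a program, by moving negative terms to the other side.

**Theorem 2** *Let $\Sigma$ be the set of points of $(0,1)^m$ that satisfy a program of length $\ell$, and suppose that $\Sigma\ne\emptyset$. There is a class with $O(\ell)$ arcs, a seed whose graph has $m+2$ components, and triples of arcs $A_i,B_i$ with positive excess, such that the map*

$$(u,d)\mapsto\left(\frac{\operatorname{ex}(A_1)}{\operatorname{ex}(B_1)},\dots,\frac{\operatorname{ex}(A_m)}{\operatorname{ex}(B_m)}\right)$$

*sends the exceptional instances onto $\Sigma$, and the exceptional integer instances onto $\Sigma\cap\mathbb Q^m$.*

**Proof.** We build a scheme of size $O(\ell)$, with one variable for each member of the sequence and some auxiliary variables. Variables whose colour is not specified get colour 1.

- To impose $g_a=g_{a'}$, take new variables $g_b,g_c$ and the hidden relations $g_a+g_b=g_c$ and $g_{a'}+g_b=g_c$. This also lets us make a *copy* of a variable in any colour.
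- To impose $g_a<g_c$, take a new variable $g_b$ and the hidden relation $g_a+g_b=g_c$.
- A sum is a hidden relation, using a copy if the two summands coincide.
- For a multiplication by $\tau_i$, let $g_c$ be a copy of the input in colour $i$. Give the output $g_b$ colour $m+2$. Take a new variable $g_a$ of colour $m+1$, and add the visible relation $g_a+g_b=g_c$.

For a multiplication by $\tau_i$, the condition on $p$ in the definition of flexibility reads

$$p_i=p_{m+1}+(p_{m+2}-p_{m+1})\,g_b/g_c.$$

Every $i$ occurs in some multiplication, so a non-constant $p$ must have $p_{m+1}\ne p_{m+2}$. A solution is therefore flexible exactly when, for each $i$, the ratio $g_b/g_c$ is the same in all multiplications by $\tau_i$.

In that case, let $\tau_i\in(0,1)$ be the common ratio. Scale the solution so that the variable for the polynomial 1 equals 1. By induction, the variable of each member then equals the value of that member at $\tau$. Hence $\tau\in\Sigma$.

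Conversely, evaluating the program at any $\tau\in\Sigma$ gives a flexible solution. If $\tau$ is rational, we can choose this solution to be rational and scale it to be integral.

Now apply Proposition 1. Take $A_i$ and $B_i$ to be the triples of $g_b$ and $g_c$ in one multiplication by $\tau_i$. $\square$

The hidden relations use arcs outside $F$. These can be avoided at the cost of one more component.

**Proposition 2** *Theorem 2 also holds with $F=N$ and $m+3$ components. In this version, the class may be replaced by the set of all instances with the same polytope $K$ and the same graph $G$.*

**Proof.** Add the conditions $\tau_i<1$ to the program. Give colour $m+1$ to the variables of all members, and to the auxiliary variables for sums and conditions. Declare their relations visible. Since each of these relations has a single colour, they do not restrict $p$.

For a multiplication by $\tau_i$ with input $g_a$ and output $g_{a'}$, take new variables $g_b,g_c,g_{c'}$ of colours $m+2$, $i$ and $m+3$. Add the visible relations

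$$g_a+g_b=g_c,\qquad g_{a'}+g_b=g_{c'}.$$

For a flexible solution, we again have $p_{m+1}\ne p_{m+2}$, and we may normalise these to 0 and 1. Then $g_a/g_b=1/p_i-1$ and $g_{a'}/g_b=1/p_{m+3}-1$. So $g_{a'}/g_a$ depends only on $i$, and these ratios form a point of $\Sigma$.

Conversely, given $\tau\in\Sigma$, evaluate the program and set $g_b=g_{a'}$ in each multiplication. The values $p_i=\tau_i/(1+\tau_i)$ and $p_{m+3}=1/2$ show that the solution is flexible. The first claim now follows from Proposition 1.

For the second claim, note that $K$ and the seed determine $\mathcal A$. The triples $S_0$ and $T_l$ belong to $\mathcal A$ and are not cliques of $G$, so their excess must be zero. For $r\ge1$, the arcs $r',r''$ are adjacent, and $S_r$ is the only member of $\mathcal A$ that contains both. So $S_r$ has positive excess. These are the only signs used in the proof of Proposition 1(b). $\square$

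**Example 2:** Apply Theorem 2 to the equation $\tau^2+\tau=1$. The graph has three components. The RKI defines a facet for every integer instance of the class, but fails to do so for some real instances. This cannot happen with two components, because the test of Theorem 1 is then linear with integer coefficients. $\square$

### 4.3 Special cases

We first ask how large the smallest exceptional integer instance can be. For comparison, Cramer's rule shows that every class contains an integer instance with $d\le2^{O(n\log n)}$.

**Theorem 3** *(a) Suppose that $G$ has at most three components. If the class has an exceptional integer instance, then it has one whose bit size is polynomial in $n$.*

*(b) There is a constant $c>0$ with the following property. For all large $n$, there is a class with at most $n$ arcs and a seed whose graph has four components, such that exceptional integer instances exist and all of them have $d>2^{2^{cn}}$.*

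**Proof.** (a) Scaling the seed does not change the RKI. By Cramer's rule, we may therefore assume that its coefficients have polynomial size.

Take an exceptional integer instance. It has a rational non-constant admissible vector $p$. Normalise the smallest entry of $p$ to 0 and the largest to 1. If there is a third entry, call it $\tau$.

Now fix $p$ and $\mathcal B$, and treat $(u,d,w,w_0)$ as unknowns. Require that $(u,d)$ lies in the class, that $\mathcal B$ is the family of minimisers in (2), and that (3)–(5) hold. This is a homogeneous system of linear equations and strict inequalities in at most $2n+2$ unknowns. Every solution gives an exceptional instance. The coefficients have the form $a+b\tau$, where $a$ and $b$ are integers of polynomial size.

Whether such a system is solvable depends only on the signs of the minors of its matrix [3]. These minors are integer polynomials in $\tau$, of polynomial degree and coefficient size. There are two cases.

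- If $\tau$ is 0, 1, or a root of a minor that is not identically zero, then it has polynomial size by the rational root theorem.
- Otherwise, $\tau$ lies strictly between two consecutive such numbers. Distinct roots of integer polynomials of polynomial degree and size are at least $2^{-\mathrm{poly}(n)}$ apart [2, Chapter 10]. So we can replace $\tau$ by a rational of polynomial size in the same interval, and the system stays solvable.

In both cases, and also when $p$ has no third entry, we obtain a solvable system with rational coefficients of polynomial size. By Cramer's rule, it has an integer solution of polynomial size.

(b) We use two standard facts about the elliptic curve $Y^2=X^3-2$; see [15, Chapter VIII].

First, its rational points are dense in its real points. Indeed, the real points form a circle group. The point $(3,5)$ has infinite order by the Nagell–Lutz theorem, because its double has $X=129/100$.

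Second, define the *height* of a rational point as the larger of the absolute values of the numerator and denominator of $X$. By Mordell's theorem and the theory of the canonical height, the number of rational points of height at most $R$ is $O((\log R)^{\rho/2})$, where $\rho$ is the rank of the curve.

Substitute $X=4\tau_1$ and $Y=8\tau_2$. For integers $b\ge2$ and $2^{b-1}\le i<2^b$, let

$$\Sigma_i=\{\tau\in(0,1)^2:\ 32\tau_2^2+1=32\tau_1^3,\ \ i<2^b\tau_1<i+1\}.$$

These are $2^{b-1}$ disjoint non-empty open pieces of the curve. Each contains rational points, and each has a program of length $O(b)$. For a suitable constant $c'>0$ and all large $b$, fewer than $2^{b-1}$ rational points have height at most $2^{2^{c'b}}$. So some $\Sigma_i$ contains no such point.

Apply Theorem 2 to this set. The class has $O(b)$ arcs and contains exceptional integer instances. Each of them gives a rational point of $\Sigma_i$ with $X=4\operatorname{ex}(A_1)/\operatorname{ex}(B_1)$. Since $u_j<d$ for all $j$, a triple has excess less than $2d$, so this point has height less than $8d$. Hence $8d>2^{2^{c'b}}$. Taking $b$ proportional to $n$ completes the proof. $\square$

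It follows that the bound of [11] for knapsack polytopes has no analogue for $P$, in the following sense. Label each vertex of $P$ by its vector $y$ and by the constraints, among (1) and $x\ge0$, that are tight at it. Say that two instances have the *same facial structure* if the same sets of labels form faces.

**Corollary 1** *For all large $n$, there is an integer instance with at most $n$ arcs such that every integer instance with the same facial structure has $d>2^{2^{cn}}$.*

**Proof.** Take an exceptional integer instance from Theorem 3(b), with its families $\mathcal A$ and $\mathcal B$. Consider a second integer instance with the same facial structure. It is similar to the first, since the labels show which sets can be saturated and which of them fill the capacity exactly.

The face of the RKI corresponds to a face of the second polytope with the same dimension, which is at most $2n-2$. Whether a vertex is a root of either kind in Lemma 1 can be read from its label. So this face contains all the points used in the proof of that lemma, with the same $\mathcal A$ and $\mathcal B$. That proof yields a non-constant $p$ satisfying (3) and (4) for the second instance.

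As in Proposition 1(b), the excesses of the second instance then form a flexible solution. This gives a rational point of $\Sigma_i$, and the bound on $d$ follows as before. $\square$

Finally, consider the strongest possible sufficient condition of the kind given in [8]. It would look only at the seed, $K$ and $G$, and it would accept whenever these guarantee a facet.

**Theorem 4** *Given an integer instance, a flow cover and a seed, consider the problem of deciding whether the RKI defines a facet for every integer instance with the same $K$ and $G$. This problem is Turing equivalent to Hilbert's tenth problem over $\mathbb Q$. The same holds if "with the same $K$ and $G$" is replaced by "in the same class".*

**Proof.** In both versions, the instances in question form a computable finite union of classes. Scaling an instance does not affect whether it is exceptional. By the test of Theorem 1, we therefore have to decide whether one of finitely many systems of integer polynomial equations and strict inequalities has a rational solution.

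By Lagrange's four-square theorem, a rational $f$ is positive exactly when $f\cdot(v_1^2+\dots+v_4^2)=1$ has a rational solution. Several equations can be combined into one by summing squares. This gives one reduction.

Conversely, let $f(\xi_1,\dots,\xi_t)$ be an integer polynomial. Every point of $\mathbb Q^t$ can be written as

$$\xi_i=(\tau_{2i-1}-\tau_{2i})/\tau_{2t+1}\qquad(i=1,\dots,t),$$

with rational $\tau\in(0,1)^{2t+1}$. Substitute this into $f=0$ and clear denominators. The resulting set $\Sigma$ has a rational point exactly when $f$ has a rational zero.

Build the scheme of Proposition 2 for $\Sigma$, and use linear programming to check whether it has a solution. If it has none, then $\Sigma$ is empty. Otherwise, compute an integer solution $g$ and use $I(g)$ as the input instance. The proof of Proposition 2 needed $\Sigma\ne\emptyset$ only to ensure that the scheme has a solution. So, in both versions, an exceptional integer instance exists exactly when $f$ has a rational zero. $\square$

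Theorem 4 does not depend on [12]. If the result announced there is correct, then both problems in Theorem 4 are undecidable.

## 5 Concluding Remarks

For facet-defining seeds, the connectivity condition of Letchford and Souli extends to a linear facet test when $G$ has two components, and in general no further. Each additional component raises the worst-case degree by one. Three components allow failures that occur only at irrational data, and four allow integer failures that occur only at doubly exponential data. The lower bounds also apply to the RKIs of [8] for the single-node flow polytope, which reduce to (2) when there are no outflow arcs and all lower bounds are zero.

These results concern conditions that hold across a family of instances. For one given instance the facet property is of course decidable, and we make no claim about the strength of RKIs as cutting planes.

Two questions remain. One is whether linear facet tests exist for structured seeds, such as sequentially lifted cover inequalities. The other is whether the problems in Theorem 4 are decidable when $G$ has four components. By Theorem 2, an algorithm for the version with a fixed class would decide whether a plane curve has a rational point in the open unit square.
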